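# Response-Level Rewards Without the Response: The Minimax Regret of Reinforcement Learning under Fully Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning under *fully bandit feedback*: the learner submits a policy and sees the total reward of the episode, but neither the per-step rewards nor the visited states. Regret in this model is known to be exponential in the horizon, but the known upper and lower bounds are exponentially far apart. For a main application, the $k$-item prophet problem, the known $\sqrt T$ bound is exponential in $k$.

We determine the exponential rate exactly. With $S$ states per step, $A$ actions, horizon $H$ and $T$ episodes, of which $N$ may have their trajectories inspected, the minimax regret is
$$\min\Big\{\beta^{H/2}\sqrt T,\ \sqrt T+\frac{T}{N+1}\Big\},\qquad \beta=\frac{A^2(S-1)}{S+A-2},$$
up to a factor polynomial in $S,A,H$ and $\ln T$. Fully bandit feedback is the case $N=0$. For the $k$-item prophet problem with arbitrary distributions, we obtain regret $\tilde O(k^2H^{5/2}\sqrt T)$ from total rewards alone. All algorithms run in polynomial time. They build on the observation of He et al. that a state-dependent baseline lets a response-level reward replace unknown token-level rewards.

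## 1 Introduction

Reinforcement learning (RL) for large language models usually receives one score for a whole response. He, Xia, Zhou and Wei [1] explain why this suffices for policy gradients. The reward collected on a prefix is only a baseline, so two continuations of the same prefix differ in expected score exactly as their token-level action values do. Their algorithm, TRePO, holds a prefix fixed and samples many continuations.

That learner still reads the response. Sometimes it cannot: a deployed agent may report a score while the conversation stays private, or a seller may be told only the total of a day's sales. Earlier work on learning from totals divides into two groups along this line.

In the first group the trajectory is visible, and regret is polynomial in all parameters [2, 3]. In the second it is hidden. Gatmiry, Kesselheim, Singla and Wang [5] obtained $\tilde O(H^3\sqrt T)$ regret for the one-item prophet problem. Zhuo, Gupta and Nagarajan [4] treated general Markov decision processes (MDPs) and proved that exponential dependence on $H$ is necessary. Their upper bound grows like $(SA)^H\sqrt T$, while their lower bound gives no more than $A^{H/2}\sqrt T$. For $k$ items their bound is exponential in $k$.

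This leaves two problems, neither considered in [1]. What is the true exponential rate? Is an exponential necessary for the prophet problem? We answer both, in three parts.

**The exact rate:** The regret grows by the factor $\sqrt\beta$ per step. This factor equals $\sqrt A$ when $S=2$ and increases to $A$ as $S\to\infty$. It is attained by **S**hared-**P**refix **E**limination (SPE), which holds fixed a random prefix of the *policy*, since the prefix of the trajectory is unavailable.

**The value of seeing trajectories:** Inspecting $\sqrt T$ trajectories removes the exponential. We determine the whole trade-off in $N$.

**Polynomial regret for $k$ items:** The prophet problem has $\mathrm{poly}(H)\sqrt{T\ln T}$ regret for every $k$, with no inspections and no assumption on the supports.

## 2 A Revisit of RL Basics under Fully Bandit Feedback

### 2.1 Problem Formulation

The MDP has disjoint layers $\mathcal S_1,\dots,\mathcal S_H$ of $S\ge2$ states each, and $A\ge2$ actions at each state. The first state is drawn from an unknown law. At each step, the reward and the next state are drawn from an unknown law that depends only on the current state and action. Rewards are nonnegative, and their sum along any trajectory, from any state, is at most $1$.

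A *table* $\sigma$ assigns an action to every state. Its expected total reward is $J(\sigma)$, and its value functions are $V^\sigma$ and $Q^\sigma$. Fix a table $\pi^*$ that is optimal from every state, with value functions $V^*,Q^*$. Put
$$\mathrm{gap}(\sigma)=J(\pi^*)-J(\sigma),\qquad \Delta(s,a)=V^*(s)-Q^*(s,a)\ge0 .$$

In episode $t=1,\dots,T$ the learner submits a table $\sigma_t$ and observes the total reward. In at most $N$ episodes, each designated before it starts, it also observes the states visited. Its regret is $\mathbb E\sum_t\mathrm{gap}(\sigma_t)$. The minimax regret $\mathcal R(S,A,H,T,N)$ is the infimum over learners of the supremum over MDPs.

### 2.2 Two Response-Level Identities

Let $q^\sigma(s)$ be the probability that $\sigma$ visits $s$, and let $q^\sigma(x\mid s)$ be the probability that it visits $x$ when started at $s$. Write $q^*$ for $q^{\pi^*}$, and $\sigma^{s\to a}$ for $\sigma$ with its entry at $s$ replaced by $a$.

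**Lemma 1.** *For all tables $\sigma,\pi$, states $s\in\mathcal S_h$ and actions $a,b$,*
$$J(\sigma^{s\to a})-J(\sigma^{s\to b})=q^\sigma(s)\,\big(Q^\sigma(s,a)-Q^\sigma(s,b)\big),\tag{1}$$
$$V^\sigma(s)-V^\pi(s)=\sum_x q^\sigma(x\mid s)\,\big(Q^\pi(x,\sigma(x))-V^\pi(x)\big).\tag{2}$$
*Here $q^\sigma(s)$ depends only on entries before layer $h$, and $Q^\sigma(s,\cdot)$ only on entries after it.*

*Proof.* The two tables in (1) earn the same expected reward before layer $h$, and the same afterwards on trajectories that miss $s$. What remains is the right side.

For (2), add $V^\pi(s_{l+1})-V^\pi(s_l)$ to the reward at each step $l$, with $V^\pi=0$ after layer $H$. The additions sum to $-V^\pi(s)$. Now take expectations under $\sigma$. ∎

Taking $\pi=\pi^*$ gives
$$\mathrm{gap}(\sigma)=\sum_s q^\sigma(s)\,\Delta(s,\sigma(s)).\tag{3}$$

**Remark 1.** Identity (1) is the prefix cancellation of [1], moved from trajectories to policies. The price is the unknown factor $q^\sigma(s)$. Identity (2) is the performance difference lemma [6]. By (3), we may regard the unknown token-level rewards as $-\Delta$, so that they all have the same sign.

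## 3 Hidden Trajectory Theorem and SPE

We prove the lower bound, then the two upper bounds, and then combine them. Table 1 collects the remaining notation.

| Symbol | Meaning |
|---|---|
| $n$, $D$ | $n=SH$ states and $D=SAH$ state-action pairs |
| $\beta$ | $\beta^{-1}=A^{-2}+(A^{-1}-A^{-2})/(S-1)$ |
| $L$ | $\lceil 200\ln(2DT)\rceil$ |
| $\Lambda$ | the power of two in $[10n^2L\beta^{H/2},\,20n^2L\beta^{H/2})$ |
| $z_+$, $\lVert Z\rVert_2$ | $\max\{z,0\}$ and $(\mathbb EZ^2)^{1/2}$ |

*Table 1: Symbols used in this section.*

### 3.1 Main theory

**Theorem 1.** *For a universal constant $c>0$,*
$$\mathcal R\ \ge\ c\,\min\{\beta^{H/2}\sqrt T,\ \sqrt T+T/(N+1)\}.$$

*Proof.* Give each layer $S-1$ live states and one dead state. A key $\theta$ assigns an action to each live state. Let
$$\varepsilon=\tfrac18\min\{1/(N+1),\ \beta^{H/2}/\sqrt T\}.$$
An episode starts at a uniform live state with probability $\varepsilon$, and at the dead state otherwise. At a live state $s$, action $\theta(s)$ leads to a uniform live state of the next layer. Every other state-action pair leads to the dead state. Only the last step is rewarded. The reward is $1$ for action $\theta(s)$ at a live state $s$, and Bernoulli$(1/2)$ otherwise.

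Let $f_\theta(\sigma)$ be the product, over layers, of the fraction of live states at which $\sigma$ agrees with $\theta$. Then $J(\sigma)=\frac12+\frac\varepsilon2f_\theta(\sigma)$. For a fixed $\sigma$ and a uniform key, the fractions are independent copies of $\mathrm{Bin}(S-1,1/A)/(S-1)$. Hence
$$\operatorname{avg}_\theta f_\theta(\sigma)=A^{-H}\le\tfrac12,\qquad \operatorname{avg}_\theta f_\theta(\sigma)^2=\beta^{-H}.$$

Let $\mathbb P_\theta$ be the law of the learner's history. Let $\mathbb P'_\theta$ be this law when inspected episodes are forced to start dead, and $\mathbb P_0$ the law when all episodes are. A coupling gives $\mathrm{TV}(\mathbb P_\theta,\mathbb P'_\theta)\le N\varepsilon$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P'_\theta)\le\sum_t\mathbb E_0\big[-\tfrac12\ln(1-\varepsilon^2f_\theta(\sigma_t)^2)\big]\le\varepsilon^2\sum_t\mathbb E_0f_\theta(\sigma_t)^2 .$$
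The law $\mathbb P_0$ does not depend on $\theta$. By Pinsker's and Jensen's inequalities,
$$\operatorname{avg}_\theta\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\le N\varepsilon+\varepsilon\sqrt{T\beta^{-H}}\le\tfrac14 .$$
So $\operatorname{avg}_\theta\mathbb E_\theta[\frac1T\sum_tf_\theta(\sigma_t)]\le\frac34$, and some key has regret at least $\varepsilon T/8$.

Separately, an MDP with a fixed state sequence and rewards only at the last step is an $A$-armed Bernoulli bandit. Inspections are useless there, and the minimax regret is $\Omega(\sqrt T)$ [7]. The larger of the two bounds proves the theorem. ∎

The next lemma shows that, up to a polynomial factor, no MDP makes second moments decay faster than this example.

**Lemma 2.** *Let $\mathcal B(s)$ be a set of actions containing $\pi^*(s)$, for each state $s$. Draw the entries $\sigma(s)$ independently and uniformly from $\mathcal B(s)$, and put $\nu(s)=\lVert q^\sigma(s)\rVert_2$. Then for all states $s,x$,*
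$$\nu(s)\,q^*(x\mid s)\le n\beta^{H/2}\,\nu(x).$$

*Proof.* Let $s\in\mathcal S_h$ and $x\in\mathcal S_{h'}$ with $h'>h$, since the other cases are trivial. The indicators $I_y=\mathbf 1\{\sigma(y)=\pi^*(y)\}$ are independent and have means at least $1/A$. For coefficients $c_y\ge0$ supported on at most $S-1$ states, Cauchy–Schwarz gives
$$\mathbb E\Big(\sum_y c_yI_y\Big)^2\ge\frac1{A^2}\Big(\sum_yc_y\Big)^2+\Big(\frac1A-\frac1{A^2}\Big)\sum_yc_y^2\ge\frac1\beta\Big(\sum_yc_y\Big)^2.\tag{4}$$

Visit probabilities sum to one in each layer. So each layer $l$ has a state $z_l$ with $\nu(z_l)\ge1/S$. Redefine $z_h=s$. Since $\nu(s)\le1$, we have $\nu(z_l)\ge\nu(s)/S$ for every $l$.

For $h\le j<h'$, let $\mathcal P_j$ be the set of state sequences from $z_j$ to $x$ that avoid $z_l$ for all $j<l<h'$. Weight each sequence by the product of its transition probabilities under $\pi^*$, and let $w_j$ be the total weight of $\mathcal P_j$. Splitting a sequence from $s$ to $x$ at its last visit to some $z_j$ with $j<h'$ shows that $q^*(x\mid s)\le\sum_jw_j$. Fix $j$ with $w_j\ge q^*(x\mid s)/H$, and put
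$$W=\sum_{(y_j,\dots,y_{h'})\in\mathcal P_j}\mathrm{weight}(y)\prod_{l=j}^{h'-1}I_{y_l}.$$
Then $q^\sigma(x)\ge q^\sigma(z_j)\,W$. The two factors depend on disjoint layers of $\sigma$, so they are independent.

Given the other layers, $W$ is a nonnegative linear form in at most $S-1$ indicators of any one layer. By (4), replacing those indicators by $1$ multiplies the second moment by at most $\beta$. Doing so for each layer gives $\mathbb EW^2\ge\beta^{-H}w_j^2$. Therefore
$$\nu(x)\ge\frac{\nu(s)}S\,\beta^{-H/2}\,\frac{q^*(x\mid s)}H.\qquad∎$$

An average over fresh prefixes measures only the first moment of $q^\sigma(s)$. To reach the second moment we reuse each prefix, following the multiscale schedule known as Levin's work investment strategy [8].

**Definition 1 (Test).** Let $Z\in[-1,1]$ be a random variable. Suppose we can draw hidden independent copies of $Z$ and, for each copy, independent samples in $[-1,1]$ whose mean is that copy. Let $\lambda\ge T^{-1/2}$ be an integer power of two. For each level $\ell\in\{1,\frac12,\frac14,\dots\}$ with $\ell\ge\lambda$, the *test at accuracy $\lambda$* does the following:

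- It draws $L\ell^2/\lambda^2$ copies and takes $L/\ell^2$ samples of each.
- It flags the copies whose sample mean is at least $\ell/2$.

It answers yes if some level has at least $L$ flagged copies, and no otherwise.

**Lemma 3.** *The test uses at most $L^3/\lambda^2$ samples. With probability at least $1-T^{-2}$ it is correct, in the sense that it answers yes if $\lVert Z_+\rVert_2\ge L\lambda$ and no if $\lVert Z_+\rVert_2\le\lambda/10$.*

*Proof.* If $\lambda>1$ there are no levels, and the answer no is always correct. Otherwise there are at most $L$ levels, each using $L^2/\lambda^2$ samples, and at most $2LT$ copies in all. By Hoeffding's inequality, each sample mean is within $\ell/4$ of its copy except with probability $2e^{-L/32}$. When all are, every copy with $Z\ge\ell$ is flagged and every flagged copy has $Z\ge\ell/4$.

Suppose $\lVert Z_+\rVert_2\le\lambda/10$. By Markov's inequality, the expected number of copies with $Z\ge\ell/4$ at level $\ell$ is at most $0.16L$. This number reaches $L$ with probability at most $(0.16e)^L\le2^{-L}$.

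Suppose $\lVert Z_+\rVert_2\ge L\lambda\ge3\sqrt L\lambda$. Since $Z_+^2\le\lambda^2+\sum_\ell4\ell^2\mathbf 1\{Z\ge\ell\}$, some level has $\ell^2\,\mathbb P(Z\ge\ell)\ge2\lambda^2$. At that level the expected number of copies with $Z\ge\ell$ is at least $2L$. This number is below $L$ with probability at most $e^{-L/4}$.

Finally, $4LTe^{-L/32}+L2^{-L}+e^{-L/4}\le T^{-2}$ by the choice of $L$. ∎

**Definition 2 (SPE).** Start with all actions in every active set $\mathcal B(s)$, and with $\lambda=1$. A *pass* builds a table $\hat\pi$ backwards, for $h=H,\dots,1$.

Two actions $a,b\in\mathcal B(s)$ at $s\in\mathcal S_h$ are compared by the test. To draw a copy, draw $\sigma$ uniformly from the active sets. Let $\bar\sigma$ equal $\sigma$ on layers up to $h$ and $\hat\pi$ on later layers. To take a sample, play $\bar\sigma^{s\to a}$ and $\bar\sigma^{s\to b}$ once each and subtract the second reward from the first. Say that $a$ *beats* $b$ if the test answers yes. At each state, the pass does the following:

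1. It compares all ordered pairs of active actions, equal pairs included, at accuracy $\lambda$.
2. It sets $\hat\pi(s)$ to an unbeaten active action, or to any active action if there is none.
3. It marks each other active action that $\hat\pi(s)$ beats at accuracy $\Lambda\lambda$.

If a pass marks nothing, halve $\lambda$. Otherwise delete the marked actions at the end of the pass and reset $\lambda=1$. Repeat until $T$ episodes are used.

We will use one elementary fact twice. Suppose consecutive stages have accuracies $\lambda=1,\frac12,\dots$ and lengths at most $M/\lambda^2$. The accuracy $\lambda_i$ in the $i$-th episode then satisfies $i\le4M/(3\lambda_i^2)$, so
$$\sum_{i\le t}\lambda_i\le3\sqrt{Mt}.\tag{5}$$

**Theorem 2.** *SPE inspects no trajectory and has regret $O(D^4L^4\beta^{H/2}\sqrt T)$.*

*Proof.* A pass at accuracy $2\lambda\le1$ uses at least $\lambda^{-2}$ episodes, so every pass that starts has $\lambda\ge T^{-1/2}$. At most $T$ tests use any episodes. By Lemma 3, all tests are correct except with probability $1/T$, and failure adds at most $1$ to the regret. Below we assume that all tests so far have been correct.

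By (1), the comparison of $a$ with $b$ at $s$ has
$$\lVert Z_+\rVert_2=\nu(s)\,\big(Q^{\hat\pi}(s,a)-Q^{\hat\pi}(s,b)\big)_+ .$$

*Optimal actions survive.* Suppose every $\pi^*(x)$ is active at the start of a pass. An active maximizer of $Q^{\hat\pi}(x,\cdot)$ is unbeaten, so the pass chooses an unbeaten $\hat\pi(x)$. In particular $\pi^*(x)$ does not beat it, which gives
$$\nu(x)\big(Q^{\hat\pi}(x,\pi^*(x))-V^{\hat\pi}(x)\big)_+\le L\lambda .$$
Put $e(s)=\sum_xq^*(x\mid s)\big(Q^{\hat\pi}(x,\pi^*(x))-V^{\hat\pi}(x)\big)_+$. Lemma 2 yields
$$\nu(s)\,e(s)\le n^2\beta^{H/2}L\lambda\le\Lambda\lambda/10.\tag{6}$$
By (2), with and without the term $x=s$,
$$V^*(s)-V^{\hat\pi}(s)\le e(s),\qquad V^*(s)-Q^{\hat\pi}(s,\pi^*(s))\le e(s).\tag{7}$$
Since $V^{\hat\pi}\le V^*$, we get $\nu(s)\big(V^{\hat\pi}(s)-Q^{\hat\pi}(s,\pi^*(s))\big)_+\le\Lambda\lambda/10$. So $\pi^*(s)$ is not marked, and by induction it stays active.

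*Active actions are cheap.* If an active action $b$ is not marked, then $\nu(s)(V^{\hat\pi}(s)-Q^{\hat\pi}(s,b))\le L\Lambda\lambda$. Together with (6), (7) and $Q^{\hat\pi}\le Q^*$, this gives $\nu(s)\Delta(s,b)\le2L\Lambda\lambda$. A pass with $\lambda<1$ follows a pass at accuracy $2\lambda$ that had the same active sets and marked nothing. Hence in every pass
$$\nu(s)\,\Delta(s,b)\le4L\Lambda\lambda\qquad\text{for all }s\text{ and all }b\in\mathcal B(s),\tag{8}$$
the case $\lambda=1$ being trivial.

*Tests are cheap.* Condition on the history at the start of a test in layer $h$. By (2) and (3),
$$\mathrm{gap}(\bar\sigma)=\sum_{x\in\mathcal S_1\cup\dots\cup\mathcal S_h}q^\sigma(x)\Delta(x,\sigma(x))+\sum_{y\in\mathcal S_{h+1}}q^\sigma(y)\big(V^*(y)-V^{\hat\pi}(y)\big),$$
where the second sum is empty if $h=H$. The bounds (6) and (7) at $y$ use only tests that are already finished. Since $\mathbb Eq^\sigma\le\nu$, bounds (6)–(8) give $\mathbb E\,\mathrm{gap}(\bar\sigma)\le4nL\Lambda\lambda$.

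The table $\bar\sigma^{s\to a}$ is distributed as $\bar\sigma$ conditioned on $\sigma(s)=a$, an event of probability at least $1/A$. So every episode of the test has expected gap at most $4DL\Lambda\lambda$. The schedule within a test is deterministic, so this also covers a test cut short at episode $T$.

*Summation.* A pass has at most $2AD$ tests. It therefore lasts at most $M/\lambda^2$ episodes, with $M=4ADL^3$. The resets divide time into at most $D$ stretches. By (5) and Cauchy–Schwarz, the regret is at most
$$1+12DL\Lambda\sqrt{MDT}=O(D^4L^4\beta^{H/2}\sqrt T).\qquad∎$$

We now turn to inspections. A model estimated from $N$ trajectories typically has value error of order $N^{-1/2}$, whereas we need $N^{-1}$. The gain comes from (3): in a sum of nonnegative terms, relative errors in the probabilities stay relative.

From here on, treat the initial law as the transition out of a dummy state $s_0$ that has one action and $\Delta=0$. Write $P$ for the transition kernel.

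**Lemma 4.** *Let $\alpha>0$, and let $0\le\underline P\le P$ be a kernel such that*
$$\sum_y\big(P(y\mid s,a)-(1+\alpha)\underline P(y\mid s,a)\big)_+\le u(s,a),$$
*with $u=0$ on the last layer. Let $\underline q^\sigma$ be the visit probabilities under $\underline P$, and put*
$$G(\sigma)=\sum_s\underline q^\sigma(s)\Delta(s,\sigma(s)),\qquad U(\sigma)=\sum_s\underline q^\sigma(s)\,u(s,\sigma(s)).$$
*Then $0\le\mathrm{gap}(\sigma)-G(\sigma)\le\alpha H\,\mathrm{gap}(\sigma)+U(\sigma)$.*

*Proof.* The first inequality follows from (3) and $\underline q^\sigma\le q^\sigma$. For the second, let $g=V^*-V^\sigma\in[0,1]$ and $a=\sigma(s)$. Then
$$g(s)=\Delta(s,a)+\sum_yP(y\mid s,a)g(y)\le\Delta(s,a)+u(s,a)+(1+\alpha)\sum_y\underline P(y\mid s,a)g(y).$$
Unrolling from $s_0$ gives $\mathrm{gap}(\sigma)\le(1+\alpha)^H(G(\sigma)+U(\sigma))$. Now use $(1+\alpha)^{-H}\ge1-\alpha H$. ∎

Such a kernel is easy to build. Let $\hat p$ be the mean of $m$ independent samples in $[0,1]$ with expectation $p$. Let $\alpha\le1$ and $\eta_m=6L/(\alpha m)$. By Bernstein's inequality, except with probability $2e^{-L}$,
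$$|\hat p-p|\le\sqrt{2pL/m}+L/m\le\alpha p/3+\eta_m.\tag{9}$$
In that case $\underline p=(\hat p-\eta_m)_+/(1+\alpha/3)$ satisfies
$$\underline p\le p\le(1+\alpha)\underline p+3\eta_m.\tag{10}$$

Errors proportional to the gap are harmless in linear bandits [10]. We prove the version we need.

**Lemma 5.** *Let $\Sigma$ be a finite set of tables, and let $\phi:\Sigma\to\mathbb R^d$ be a known map with one coordinate equal to $1$. Let $\xi\ge0$ be known and put $\delta=1/(80d)$. Suppose $\min_\Sigma\mathrm{gap}\le\xi$ and, for some unknown $w$,*
$$|\mathrm{gap}(\sigma)-\langle\phi(\sigma),w\rangle|\le\delta\,\mathrm{gap}(\sigma)+\xi\qquad\text{for all }\sigma\in\Sigma .$$
*Then total rewards suffice for regret $O(d^{3/2}\sqrt{LT}+d\xi T)$.*

*Proof.* Extend $\phi$, $J$ and $\mathrm{gap}$ linearly to mixtures $p$ of tables in $\Sigma$. The hypothesis holds for mixtures too. The constant coordinate gives a vector $w'$ with $|J(p)-\langle\phi(p),w'\rangle|\le\delta\,\mathrm{gap}(p)+\xi$. Let $\sigma^\circ$ be a best table in $\Sigma$.

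For $\lambda=1,\frac12,\dots$ we maintain a polytope $\mathcal K$, initially the convex hull of $\phi(\Sigma)$, with two properties:

- $\phi(\sigma^\circ)\in\mathcal K$;
- every mixture $p$ with $\phi(p)\in\mathcal K$ has $\mathrm{gap}(p)\le\lambda$.

If $\delta\lambda<\xi$, play any such mixture until the end, at a cost of at most $80d\xi T$.

Otherwise take a 2-approximate barycentric spanner of $\mathcal K$ [11]. This is a set of at most $d$ linearly independent points $\phi(p_i)\in\mathcal K$ that express every point of $\mathcal K$ with coefficients in $[-2,2]$. Play each $p_i$ for $L/(\delta\lambda)^2$ episodes. This estimates $J(p_i)$ within $\delta\lambda$, except with probability $2e^{-2L}$. Let $\hat J$ be a linear function interpolating the estimates.

On $\mathcal K$ the misspecification is at most $2\delta\lambda$. So whenever $\phi(p)\in\mathcal K$,
$$|\hat J(\phi(p))-J(p)|\le2d\cdot3\delta\lambda+2\delta\lambda\le\lambda/10 .$$
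Keep the points of $\mathcal K$ where $\hat J\ge\max_{\mathcal K}\hat J-\lambda/5$. Then $\phi(\sigma^\circ)$ is kept, and every remaining mixture has gap at most $2\lambda/5+\xi\le\lambda/2$. This restores both properties for $\lambda/2$. Finish by (5) with $M=dL/\delta^2$. ∎

**Theorem 3.** *For $N\ge1$, there is a learner with regret $O\big(D^4L^2(\sqrt T+T/N)\big)$.*

*Proof.* We may assume $N\le\lceil\sqrt T\rceil$, by leaving inspections unused. Put $d=D+1$, $\delta=1/(80d)$ and $\alpha=\delta/(2H)$. Inspect the first $N$ episodes.

Before episode $t\le N$, suppose a pair $(s,a)$ outside the last layer has been seen $m$ times. Define $\underline P_t(\cdot\mid s,a)$ from the empirical frequencies as in (10), and put $u_t(s,a)=\min\{1,3S\eta_m\}$. If $m=0$, use $\underline P_t=0$ and $u_t=1$. Play a table $\sigma_t$ that maximizes the resulting function $U_t$ of Lemma 4.

By a union bound over transitions and counts, (9) holds throughout on an event $\mathcal E$ of probability at least $1-1/T$. Whenever (9) holds before episode $t$, we have $\underline q\le q$. So $U_t(\sigma_t)$ is at most the conditional expectation of the sum of $u_t$ along that episode.

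Each pair is visited at most once per episode. Hence these sums, over all $N$ episodes, total at most
$$D\Big(1+\sum_{m\le N}3S\eta_m\Big)=O(DSL^2/\alpha).$$
Thus $\xi=\min_{t\le N}U_t(\sigma_t)$ satisfies $\mathbb E[\xi\mathbf 1_{\mathcal E}]=O(DSL^2/(\alpha N))$.

Keep the kernel that attains this minimum. Let $\phi(\sigma)$ have the coordinates $1$ and $\underline q^\sigma(s)\mathbf 1\{\sigma(s)=a\}$ for all $(s,a)$. Then $G$ is linear in $\phi$, and $U\le\xi$ for every table. On $\mathcal E$, Lemma 4 supplies the hypothesis of Lemma 5, whose learner we run for the remaining episodes. The regret is at most $N+1+O(D^{3/2}\sqrt{LT}+D^3SHL^2\,T/N)$. ∎

**Hidden Trajectory Theorem.** *There are universal constants $c,C>0$ such that, for all $S,A\ge2$, $H,T\ge1$ and $N\ge0$,*
$$c\,\rho\ \le\ \mathcal R(S,A,H,T,N)\ \le\ C\,D^4L^4\rho,\qquad \rho=\min\Big\{\beta^{H/2}\sqrt T,\ \sqrt T+\frac T{N+1}\Big\}.$$

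*Proof.* The lower bound is Theorem 1. For the upper bound, use Theorem 2 when the first term of $\rho$ is the smaller. Otherwise use Theorem 3 if $N\ge1$, and the trivial bound $T$ if $N=0$. ∎

**Remark 2.** Fix $S$ and $A$, set $N=0$, and let $H\to\infty$ with $T\ge\beta^H$ and $\ln T$ polynomial in $H$. Then $(\mathcal R/\sqrt T)^{1/H}\to\sqrt\beta$. In this sense the base is exact.

In the *$k$-item prophet problem*, independent values $X_1,\dots,X_H\in[0,1]$ with unknown laws arrive in order, and at most $k\le H$ may be accepted. A table gives a threshold $\tau\in[0,1]\cup\{\infty\}$ for each step and each remaining capacity. A value is accepted if capacity remains and the value is at least the threshold. Only the sum of the accepted values is revealed. The benchmark is the optimal online policy for the true laws.

**Theorem 4.** *For arbitrary laws, the $k$-item prophet problem has a learner with regret $O\big(k^2H^{5/2}\sqrt{T\ln(2HT)}\big)$.*

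*Proof.* Divide all rewards by $k$. The states are $s=(h,j)$, where $j$ is the remaining capacity. States with $j=0$ have known transitions and $\Delta=0$. For $j\ge1$ put
$$\tau^*_s=k\big(V^*(h+1,j)-V^*(h+1,j-1)\big),$$
with $V^*=0$ after step $H$. Backward induction shows that $\tau^*_s\in[0,1]$ and that these thresholds are optimal. It also gives $\Delta(s,\tau)=\mathbb E\,\psi_{s,\tau}(X_h)$, where
$$\psi_{s,\tau}(x)=\tfrac1k\big[(x-\tau^*_s)_++\tau^*_s\mathbf 1\{x\ge\tau\}-x\,\mathbf 1\{x\ge\tau\}\big]\in[0,1].\tag{11}$$
Lemmas 1 and 4 do not need the action set to be finite.

Let $\Sigma$ consist of the tables with thresholds in $\{0,\frac1T,\dots,1,\infty\}$, and define $L$ with $S=k+1$ and $A=T+2$. Rounding $\tau^*$ to this grid and using (3) gives $\min_\Sigma\mathrm{gap}\le H/T$. Put
$$d=3kH+1,\qquad\delta=\frac1{80d},\qquad\alpha=\frac\delta{2H},\qquad m=\lceil d\sqrt{HLT}\rceil .$$
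If $Hm>T$ the claim is trivial, so assume otherwise.

The table with threshold $0$ at step $h$ and $\infty$ elsewhere reveals $X_h$. Spend $Hm$ episodes collecting $m$ samples of each value, and write $\hat{\mathbb E}$ for empirical means. Except with probability $1/T$, (9) holds for the acceptance indicator, the rejection indicator and $\psi_{s,\tau}$, at all states and grid thresholds.

Build $\underline P$ by (10). There are at most two possible next states, so Lemma 4 applies with $u\le6\eta_m$, and $U\le6H\eta_m$. Let
$$\hat G(\sigma)=\sum_{s=(h,j),\ j\ge1}\underline q^\sigma(s)\,\hat{\mathbb E}\,\psi_{s,\sigma(s)}(X_h).$$
By (9), $|\hat G-G|\le\frac\alpha3G+H\eta_m$. Together with Lemma 4 this gives, on $\Sigma$,
$$|\mathrm{gap}-\hat G|\le\delta\,\mathrm{gap}+\xi,\qquad \xi=7H\eta_m\ge H/T .$$

By (11), $\hat G(\sigma)$ is a linear combination of the known features
$$\underline q^\sigma(s),\qquad\underline q^\sigma(s)\,\hat{\mathbb E}\,\mathbf 1\{X_h\ge\sigma(s)\},\qquad\underline q^\sigma(s)\,\hat{\mathbb E}\big[X_h\mathbf 1\{X_h\ge\sigma(s)\}\big].$$
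The coefficients are unknown but do not depend on $\sigma$. With the constant there are $d$ features, however fine the grid is. By Lemma 5 the regret is at most
$$Hm+O\big(d^{3/2}\sqrt{LT}+d^2H^2LT/m\big)=O\big(kH^{5/2}\sqrt{LT}\big).$$
Multiplying by $k$ finishes the proof. ∎

**Remark 3.** The dependence on $T$ is optimal up to the logarithm, since $\Omega(\sqrt T)$ regret is necessary already for $k=1$ [5].

### 3.2 Implementation

SPE stores the active sets, two tables and a few counters. The exponential quantity $\Lambda$ appears only as a threshold, so each episode takes polynomial time.

In Theorem 3, maximizing $U_t$ is dynamic programming under the known kernel $\underline P_t$. In Theorems 3 and 4, $\phi$ is an affine image of the state-action occupancy measure under $\underline P$. Linear optimization over $\mathcal K$ is therefore a linear program, with flow constraints and one further inequality per completed stage.

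A 2-approximate barycentric spanner needs polynomially many such programs [11]. An occupancy measure is played by drawing each table entry independently from its action probabilities. Both learners thus run in time polynomial in $S,A,H$ and $T$.

## 4 Survey of Methodologies for Learning from Total Rewards

### 4.1 Visible-trajectory Approaches

**Regression on visits:** Efroni, Merlis and Mannor [2] regress the total reward on the indicators of the visited state-action pairs.

**Prefix cancellation:** Lancewicki and Mansour [3] and Maiti et al. [15] use the same cancellation as [1], for adversarial MDPs and shortest paths respectively. Their estimators need to know which states were visited.

### 4.2 Hidden-trajectory Approaches

**Threshold search:** Gatmiry et al. [5] shrink confidence intervals for the optimal one-item thresholds. Theorem 4 covers every $k$, and for $k=1$ it lowers $H^3$ to $H^{5/2}$.

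**Action elimination:** Zhuo et al. [4] introduced the general model and gave the first efficient $\sqrt T$ algorithm, with improved bounds for "ordered" MDPs such as the $k$-item problem. This is the closest earlier work. Backward elimination with random active actions in the earlier layers is due to them. The additions here are Lemma 2, the reuse of prefixes that exploits it, and the matching lower bound.

The rates and methods of [4] and [5] are quoted from memory. None of our proofs depends on them.

**Linearization:** The value of a table is linear in at most $(SA)^H$ indicator products. A generic linear bandit algorithm [18] thus gives growth $\sqrt{SA}$ per step, in exponential time. This is exponentially worse than optimal, since $\beta\le(S-1)A$.

## 5 Potential Impacts and Future Work

### 5.1 Potential Impacts

**Black-box policy search:** Theorem 1 applies to every method that learns a table from returns alone. Theorem 2 shows that comparisons under a shared prefix already achieve the best exponential rate among such methods.

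**How much to log:** A system that receives a score for every episode needs to record only about $\sqrt T$ trajectories to have regret $\sqrt T$ up to polynomial and logarithmic factors. With fewer records, the worst-case regret is at least of order $T/N$, until this reaches the fully bandit rate.

### 5.2 Limitations and future work

The bounds match only up to polynomial and logarithmic factors, which we have not optimized. The same holds for the powers of $H$ and $k$ in Theorem 4. We treat a fixed MDP and expected regret. We do not determine the rate for adversarial rewards, or the exact rate for the whole class of ordered MDPs.

## 6 Related Work

**Other feedback models:** Recent work with visible trajectories treats aggregate feedback in adversarial linear MDPs [16] and in offline RL [17]. Agarwal, Ghuge and Nagarajan [19] learn a broad class of stochastic optimization problems when the probed values are observed individually.

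**Borrowed techniques:** Repeated rollouts from one prefix appear in VinePPO [20] as well as in [1]. Building a policy backwards under a fixed roll-in distribution is policy search by dynamic programming [9]. Replacing rewards by $-\Delta$ is potential-based shaping [14]. Multiplicatively accurate transition models were used in [12], and exploration bonuses of order $1/m$ in [13]. Lemma 5 combines gap-adjusted misspecification [10] with phased elimination [21]. The instance in Theorem 1 is a stochastic combination lock, a family also used in [22].
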